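# The 5/4 Bound for a Smallest 2-Edge Connected Spanning Subgraph

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\varepsilon(G)$ be the minimum number of edges in a 2-edge connected spanning subgraph of a simple 2-edge connected graph $G$. We prove:

> $\varepsilon(G)$ is at most $\frac54$ times the partition lower bound of Garg, Santosh and Singla, and the constant $\frac54$ is best possible.

Cheriyan, Sebő and Szigeti proved this with $\frac{17}{12}$. It follows that, for unit costs, the linear programming relaxation by cut constraints has integrality ratio at most $\frac54$; the best published bound was $\frac43$. It also follows that every 1-tough graph on $n\ge 3$ nodes has a 2-edge connected spanning subgraph with at most $\frac54 n$ edges, which is asymptotically tight. The proof does not give a polynomial-time algorithm.

## 1 Introduction

Let $G=(V,E)$ be a simple 2-edge connected graph on $n\geq 3$ nodes. We write 2-ECSS for 2-edge connected spanning subgraph, and $\varepsilon(G)$ for the minimum number of edges in a 2-ECSS. Computing $\varepsilon(G)$ is NP-hard, since $\varepsilon(G)=n$ exactly when $G$ is Hamiltonian. This paper asks how far $\varepsilon$ can be from its natural lower bounds.

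Cheriyan, Sebő and Szigeti [3] compared three such bounds (see Section 2 for definitions). The bound $L_\varphi$ comes from Frank's theorem on even ears [5]. The bound $L_c$, due to Garg, Santosh and Singla [8], counts the components left by deleting each class of a partition of $V$. The bound $L_z$ is the optimal value of the linear programming relaxation by cut constraints. They showed that
$$L_\varphi\le L_c\le L_z\le \varepsilon\le \tfrac{17}{12}L_c ,$$
and that the $\frac43$ conjecture for the metric TSP would imply $\varepsilon\le\frac43L_z$. Sebő and Vygen [15] proved $\varepsilon\le\frac43L_z$ outright, and we know of no better published bound for general graphs. Boyd, Fu and Sun [2] obtained $\frac54$ for graphs of maximum degree three, and gave graphs for which $\varepsilon/L_z$ tends to $\frac87$.

Approximation algorithms have advanced further. The guarantee went from $\frac32$ [12] through $\frac{17}{12}$ [3] and $\frac43$ [10, 15] to below $\frac43$ [7, 13], then to $\frac54$ [1] and below [9]. Jabal Ameli [11], using a result of Noguchi and Terao, obtains $\frac{59}{48}+\eta$ for every fixed $\eta>0$. The guarantees below $\frac43$ are relative to $\varepsilon$ itself, rather than to $L_c$ or $L_z$.

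We determine the worst-case ratio between $\varepsilon$ and $L_c$. Our main result (Theorem 4.5) is
$$\varepsilon\;\le\;\tfrac34L_\varphi+\tfrac12L_c\;\le\;\tfrac54L_c\;\le\;\tfrac54L_z .$$
The first inequality holds with equality for infinitely many graphs, and $\varepsilon/L_c$ tends to $\frac54$ on these graphs. The proof is not a polynomial-time algorithm, so it does not improve the guarantees above.

Here is the method. As in [3], we use ears of odd length. We allow $\frac54$ edges per node, and we show that an odd ear can be replaced by a set of edges that exceeds its allowance by at most half an edge. This half edge is recovered if the ear connects two parts of the earlier graph that later ears do not connect. So we try to choose the ears such that the pairs of their end nodes form a forest. When this fails, we find many components attached to few nodes, and this raises $L_c$.

The idea of arranging ears into a forest and then correcting parities is due to Sebő and Vygen [15], who apply it to pendant ears of length two and three. We apply it to all the ears. For this we replace short pendant ears by *flexible sets*, which may be arbitrarily large, and which the other ears may need to pass through.

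Section 2 has the preliminaries. Section 3 computes the cost of one ear, and Section 4 proves the main result. Section 5.1 gives the consequences for the linear program and for tough graphs, and Section 5.2 gives the tight examples.

**A Useful Relaxation.**

We allow a 2-ECSS to use several copies of an edge. By [3, Fact 5.2], this does not change the minimum size when $G$ is 2-edge connected. Accordingly, edge sets may be multisets, and $+$ denotes their sum.

## 2 Preliminaries

Auxiliary graphs may have loops and parallel edges. For a node set $S$, let $N(S)$ be the set of nodes outside $S$ that have a neighbor in $S$. Let $\delta_H(S)$ be the multiset of edges of $H$ with exactly one end in $S$. The number of components of a graph $F$ is $c(F)$. A closed path is a cycle with a specified end node, and $\mathrm{in}(P)$ is the set of internal nodes of an open or closed path $P$.

An *ear decomposition* builds $G$ from a single node by adding open or closed paths, called ears. Each ear has its ends in the part already built and its internal nodes outside it. An ear is *even* or *odd* according to its number of edges. Let $\varphi(G)$ be the minimum number of even ears in an ear decomposition of $G$. Define
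$$L_\varphi(G)=n+\varphi(G)-1,\qquad L_c(G)=\max\Big\{\sum_{i}c(G-S_i)\ :\ S_1,\dots,S_\ell\text{ is a partition of }V\Big\},$$
$$L_z(G)=\min\{x(E)\ :\ x\ge0,\ x(\delta_E(S))\ge2\text{ for all }\emptyset\ne S\subsetneq V\}.$$

**Theorem 2.1 (Cheriyan, Sebő & Szigeti, Theorem 5.1 in [3])** *For every 2-edge connected graph, $L_\varphi$ is even and $L_\varphi\le L_c\le L_z\le\varepsilon$.*

Let $X$ be a nonempty node set, called the *root*. Let $U=V-X$, and let $M$ be a perfect matching of $G[U]$. A subset of $U$ is *paired* if it is a union of edges of $M$. When we add a paired set to the root, we keep the rest of $M$ as the matching.

A *stem* from $X$ to $v$ is a path of even length that starts in $X$, has no other node in $X$, ends at $v$, and has its 2nd, 4th, … edges in $M$. If such a path exists, then $v$ is *reachable* from $X$. Nodes of $X$ are reachable by trivial stems. An *alternating ear* at $X$ is an open or closed path of odd length at least three, with its ends in $X$, its internal nodes in $U$, and its 2nd, 4th, … edges in $M$.

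**Proposition 2.2** *Let $X'$ be the union of $X$ and a paired set.*

*(i) Every node reachable from $X$ is reachable from $X'$.*

*(ii) Suppose that each node of $X'$ has a stem from $X$ that lies within $X'$. Then every node reachable from $X'$ is reachable from $X$. The supposition holds if $X'=X\cup\mathrm{in}(P)$ for an alternating ear $P$ at $X$.*

**Proof:** No edge of $M$ leaves $X'$. For (i), keep the part of a stem that starts at its last node in $X'$. For (ii), concatenate two stems. Each internal node of $P$ has a stem along $P$ from one of the two ends. $\square$

The next result is a version of the theorem of Lovász and Plummer on open odd ear decompositions [14, Theorem 5.5.2].

**Proposition 2.3** *Suppose that every node is reachable from $X$, and let $D$ be a component of $G-X$. Then there is an alternating ear whose internal nodes are in $D$. For every partition of $N(D)$ into nonempty sets $A$ and $B$, there is such an ear with one end in $A$ and the other in $B$.*

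**Proof:** Take an edge $uv$ with $u\in X$ and $v\in D$. A stem to $v$, followed by $vu$, is an alternating ear.

For the second statement, we grow disjoint sets $A^+\supseteq A$ and $B^+\supseteq B$ by adding paired subsets of $D$. We maintain that each node of $A^+$ has a stem from $A$ within $A^+$, and similarly for $B^+$.

While part of $D$ is uncovered, the first statement and Proposition 2.2(i) give an alternating ear through that part, with its ends in $A^+\cup B^+$. If both ends are in the same set, add the internal nodes to that set. Otherwise, extend the ear by two stems to get the required ear.

Once $D$ is covered, some edge with an end in $D$ joins $A^+$ to $B^+$. It is not in $M$, and we extend it by two stems. $\square$

A partition $\Pi$ of $X$ is also regarded as a partition of $V$, in which the nodes of $U$ are singletons. For an edge multiset $F$, let $\Pi\vee F$ be the partition obtained by merging the classes joined by edges of $F$. Define
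$$\mathrm{rank}_\Pi(F)=|\Pi|-|\Pi\vee F|,\qquad \mathrm{null}_\Pi(F)=|F|-\mathrm{rank}_\Pi(F).$$
These are rank and nullity in the cycle matroid of the graph in which each class of $\Pi$ is contracted. Let $\rho_{X,\Pi}(F)$ be the number of classes of $\Pi$ that meet $X$, minus the number of classes of $\Pi\vee F$ that meet $X$. It counts the connections that $F$ provides within the root.

## 3 The Cost of One Ear

In this section, some edges may be marked as *prepaid*. A prepaid edge has weight 1 and may be used at most once. Every other edge has weight 2. Let $w(H)$ be the total weight of $H$.

A *solution for $X$* is a pair $(H,J)$ of edge multisets such that

1. $|\delta_H(S)|\ge2$ for every nonempty $S\subseteq U$, and
2. $J\subseteq H$, and every node of $U$ has even degree in $J$.

Given a partition $\Pi$ of $X$, its *cost* is
$$\mathrm{cost}_{X,\Pi}(H,J)=w(H)-\tfrac52|U|-\rho_{X,\Pi}(J).$$
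If $X$ is a single node and no edge is prepaid, then $H$ is a 2-ECSS, and the cost is twice the excess of $|H|$ over $\frac54(n-1)$.

**Lemma 3.1** *Let $P$ be an open or closed path with ends $x,y\in X$ and an even number $k\ge0$ of internal nodes, all in $U$. Let $X'=X\cup\mathrm{in}(P)$, and let $R$ be the set of prepaid edges of $P$. Let $(H,J)$ be a solution for $X'$ that uses no edge of $R$.*

*(a) By adding edges of $P$ to $H$, including all of $R$, we can obtain a solution for $X$ of cost at most $\mathrm{cost}_{X',\Pi\vee R}(H,J)+1-\mathrm{rank}_\Pi(R)$.*

*(b) If $R=\emptyset$ and $x,y$ are in different classes of $\Pi$, then there is a solution for $X$ of cost at most $\mathrm{cost}_{X',\Pi\vee xy}(H,J)$.*

*(c) If $R=\emptyset$ and $X$ is a single class of $\Pi$, then either $(H+P,\emptyset)$ has cost at most $\mathrm{cost}_{X',\Pi}(H,J)+1$, or some solution for $X$ has cost at most $\mathrm{cost}_{X',\Pi}(H,J)$.*

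**Proof:** For a set $F$ of edges of $P$, put
$$f(F)=\rho_{X',\Pi}(J+F),\qquad g(F)=\rho_{X,\Pi}(J+F),\qquad \pi(F)=f(F)-g(F).$$
Then $k-\pi(F)$ is the number of components of $(V,J+F)$ that meet $\mathrm{in}(P)$ and miss $X$. In particular, $\pi(P)=k$. Up to additive constants, $f$ and $\pi$ are rank functions of cycle matroids, so both are submodular. Put $\Delta=g(P)-g(\emptyset)$.

For a solution $(H+H',J')$ for $X$, let $\Gamma$ be its cost minus $\mathrm{cost}_{X',\Pi}(H,J)$. Then $\Gamma$ is an integer, and
$$\Gamma=w(H')-\tfrac52k+f(\emptyset)-\rho_{X,\Pi}(J').\tag{1}$$
We give two constructions.

*First construction.* Take $H'=P$. Condition 1 holds, because $P$ crosses $\delta(S)$ at least twice whenever $S\subseteq U$ meets $\mathrm{in}(P)$.

Let $J_0$ consist of the components of $(V,J)$ that meet $X$. Cut $P$ into segments at the nodes that lie in these components. Color the segments with two colors, changing color exactly at the internal nodes of odd degree in $J_0$. For either color class $Y$, the multiset $J_0+Y$ satisfies condition 2.

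View each segment as an edge between the classes of $\Pi\vee J$ that contain its ends. These edges have rank $\Delta$, so those of one color have rank at least $\lceil\Delta/2\rceil$. Take $J'=J_0+Y$ for that color. By (1), the resulting value $\Gamma_1$ satisfies
$$\Gamma_1\le 2-|R|-\tfrac k2+\pi(\emptyset)-\lceil\Delta/2\rceil.\tag{2}$$

*Second construction.* Partition the edges of $P$ into two color classes $Y_1,Y_2$, changing color exactly at the internal nodes of odd degree in $J$. Let $Y$ be either class, and take $J'=J+Y$.

Choose a set $A$ of $k-\pi(Y)$ further edges of $P$ such that $J+Y+A$ connects every node of $\mathrm{in}(P)$ to $X$. Choosing edges of $R$ first, we get $|A\cap R|=\pi(Y\cup R)-\pi(Y)$. The multiset $J+Y+2A$ has even degree on $U$. Hence it crosses $\delta(S)$ at least twice whenever $S\subseteq U$ meets $\mathrm{in}(P)$, and so $H+Y+2A$ satisfies condition 1. Add to it the edges of $R$ that it lacks.

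It remains to remove the second copy of each $e\in A\cap R$. Suppose that this removal violates condition 1 for a set $S$. Then $e$ is the only remaining edge leaving $S$. The set $S$ is unique, since no edge would leave the symmetric difference of two such sets. The path $P$ has another edge leaving $S$. That edge is not prepaid, as all of $R$ is present, and adding it restores condition 1.

In the end, the added edges satisfy
$$w(H')\le|R|+2|Y-R|+2\big(2|A|-|A\cap R|\big)=|R|+2|Y-R|+4k-2\pi(Y)-2\pi(Y\cup R).$$
By (1), the values of $\Gamma$ for $Y_1$ and $Y_2$ sum to at most
$$5k+2+2f(\emptyset)-\sum_{i=1,2}\big(f(Y_i)+\pi(Y_i)+2\pi(Y_i\cup R)\big).$$
Submodularity gives
$$\sum_i f(Y_i)\ge k+g(P)+f(\emptyset),\qquad\sum_i\pi(Y_i)\ge k+\pi(\emptyset),\qquad\sum_i\pi(Y_i\cup R)\ge k+\pi(R).$$
So the sum is at most $k+2-2\pi(R)-\Delta$. The smaller of the two values, $\Gamma_2$, therefore satisfies
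$$\Gamma_2\le\tfrac k2+1-\pi(R)-\lceil\Delta/2\rceil.\tag{3}$$

To prove (a), put $m_1=\pi(R)-\pi(\emptyset)$ and $m_2=g(R)-g(\emptyset)$. Then $m_1+m_2=f(R)-f(\emptyset)\le|R|$ and $m_2\le\Delta$. Adding (2) and (3), we get
$$\Gamma_1+\Gamma_2\le3-|R|-m_1-2\lceil\Delta/2\rceil\le3-2(m_1+m_2).\tag{4}$$
Hence $\min(\Gamma_1,\Gamma_2)\le1-f(R)+f(\emptyset)$. This is (a), because $\rho_{X',\Pi}(J)=f(\emptyset)$ and $\rho_{X',\Pi\vee R}(J)=f(R)-\mathrm{rank}_\Pi(R)$.

Consider (b). If $\Delta\ge1$, then the first inequality in (4) gives $\min(\Gamma_1,\Gamma_2)\le0$, and passing from $\Pi$ to $\Pi\vee xy$ does not lower the cost of $(H,J)$. If $\Delta=0$, then $\min(\Gamma_1,\Gamma_2)\le1$. In this case $x$ and $y$ are in the same class of $\Pi\vee J$, so passing to $\Pi\vee xy$ raises the cost of $(H,J)$ by 1.

In (c), $\rho_{X,\Pi}$ is identically zero. If $\pi(\emptyset)<k/2$, then $\Gamma_1\le1$ by (2). If $\pi(\emptyset)>k/2$, then $\Gamma_2\le0$ by (3). If $\pi(\emptyset)=k/2$, then $\Gamma_2\le1$ by (3) and $\Gamma_2$ is even by (1), so again $\Gamma_2\le0$. $\square$

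## 4 Bounding $\varepsilon$ via Flexible Sets

An *instance* $I=(G,X,\Pi)$ consists of a graph without prepaid edges, a root $X$ with its matching $M$, and a partition $\Pi$ of $X$, such that every node is reachable from $X$. Let $\mathrm{opt}(I)$ be the minimum cost of a solution. An optimal solution has no edge with both ends in $X$, since deleting such an edge lowers the cost.

For $W\subseteq U$, let $t_W(S)$ be the number of components of $G-S$ that are contained in $W$. Define
$$\lambda(W)=\max\sum_{S\in\mathcal S}\big(t_W(S)-|S|+1\big),$$
where $\mathcal S$ ranges over all families, possibly empty, of disjoint nonempty subsets of $W$. This number depends only on the edges incident with $W$. If $W_1,\dots,W_p,S_1,\dots,S_q$ are disjoint subsets of $W$, with each $S_j$ nonempty, then
$$\lambda(W)\ge\sum_i\lambda(W_i)+\sum_j\big(t_W(S_j)-|S_j|+1\big).\tag{5}$$

Let $Z\subseteq U$ be a nonempty paired set that induces a connected subgraph. A *passage* of $Z$ is an alternating ear at the root $V-Z$. By Propositions 2.2(i) and 2.3, $Z$ has a passage, and it has one across every partition of $N(Z)$ into two nonempty sets.

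We call $Z$ *flexible* if every passage of $Z$ is contained in a multiset $H_Z$ of edges incident with $Z$ such that
$$|\delta_{H_Z}(S)|\ge2\ \text{ for all }\emptyset\ne S\subseteq Z,\qquad 2|H_Z|-\tfrac52|Z|\le1+\lambda(Z).\tag{6}$$
For example, the two ends of an edge of $M$ form a flexible set. Apart from the term $\lambda(Z)$, a flexible set costs no more than one prepaid edge, and this edge may join the ends of any passage.

Let $\mathcal Z$ be a family of disjoint flexible sets, called *members*, with no edge between any two of them. For each member $Z$, choose a passage $Q_Z$, and create a new prepaid edge $e_Z\notin M$ that joins its ends. Put
$$R=\{e_Z:Z\in\mathcal Z\},\qquad T=\bigcup_{Z\in\mathcal Z}N(Z),\qquad G_R=G-\bigcup\mathcal Z+R .$$
We call $(\mathcal Z,R)$ a *configuration* of $I$ if it has the following two properties.

**(C1)** Every node of $T$ is reachable from $X$ in $G_R$.

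**(C2)** For every member $Z$, the set $N(Z)$ is contained in one class of $\Pi\vee R$.

The *value* of the configuration is $\mathrm{null}_\Pi(R)+\lambda(U-T)$. Thus the empty configuration has value $\lambda(U)$. A member is *anchored* if its class in (C2) meets $X$. The configuration is *anchored* if all its members are.

**Lemma 4.1** *Let $(\mathcal Z,R)$ be a configuration.*

*(i) Every subfamily of $\mathcal Z$, with its edges of $R$, satisfies (C1). In particular, the anchored members form an anchored configuration.*

*(ii) Let $S$ be a class of $\Pi\vee R$ that contains some $N(Z)$ and misses $X$. Then $S\subseteq T$. The members whose neighbors lie in $S$ are components of $G-S$. If there are $t$ of them, then their edges contribute $t-|S|+1$ to $\mathrm{null}_\Pi(R)$.*

**Proof:** For (i), suppose that a stem uses the edge $e_Z$ of a discarded member. Replacing $e_Z$ by $Q_Z$ gives a stem again. For (ii), note that $S$ is a component of $(V,R)$, and that $e_Z$ lies in $S$ exactly when $N(Z)\subseteq S$. $\square$

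The next lemma removes an anchored configuration from an instance. A *basis* of $R$ is a maximal subset $L$ with $\mathrm{null}_\Pi(L)=0$.

**Lemma 4.2** *Let $(\mathcal Z,R)$ be an anchored configuration of $I$, and let $L$ be a basis of $R$. There are an instance $I^*=(G-\bigcup\mathcal Z,\,X^*,\,\Pi\vee R)$ with $X^*\supseteq X\cup T$, and a set $B\subseteq R-L$, such that:*

*(i) every node of $X^*$ has a stem from $X$ in $G_R[X^*]-B$;*

*(ii) $\mathrm{opt}(I)\le\mathrm{opt}(I^*)+|B|+\sum_{Z\in\mathcal Z}\lambda(Z)$;*

*(iii) for every configuration $(\mathcal Z^*,R^*)$ of $I^*$, the pair $(\mathcal Z\cup\mathcal Z^*,R\cup R^*)$ is a configuration of $I$.*

**Proof:** We enlarge the root by alternating ears of $G_R$. Suppose that some node of $T$ is outside the current root. By (C2), and since the configuration is anchored, $L$ connects that node to $X$. So $L$ has an edge $uv$ with $u$ in the current root and $v$ outside it. By (C1) and Proposition 2.2(i), $v$ has a stem from the current root in $G_R$. This stem, followed by $vu$, is an alternating ear, and we add its internal nodes to the root.

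Let $X^*$ be the final root. Let $B$ be the set of edges of $R-L$ that lie on none of the ears. Then (i) follows from Proposition 2.2(ii). No node outside $X^*\cup\bigcup\mathcal Z$ is adjacent to a member, so $I^*$ is an instance by Proposition 2.2(i).

For (iii), note that the sets of $\mathcal Z^*$ have the same incident edges in $G$ as in $I^*$. So they are flexible in $G$, and they are not adjacent to members of $\mathcal Z$. Property (C1) follows from (i) and Proposition 2.2(ii), and (C2) is immediate.

To prove (ii), extend the list of ears by the unused edges of $R$, each as a path with $k=0$. The paths in this list partition $R$. Every path that is not an edge of $B$ contains an edge of $L$, so there are at most $|L|+|B|$ paths.

Start from an optimal solution of $I^*$, and apply Lemma 3.1(a) in $G_R$ to the paths in reverse order. For each path, use the partition obtained from $\Pi$ by merging along the prepaid edges of the earlier paths. The rank terms sum to $\mathrm{rank}_\Pi(R)=|L|$. We obtain a solution $(H,J)$ for $X$ in $G_R$ that contains each edge of $R$ once and has cost at most $\mathrm{opt}(I^*)+|B|$.

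Now replace each $e_Z$ in $H$ by a multiset $H_Z\supseteq Q_Z$ as in (6). If $e_Z\in J$, replace it in $J$ by $Q_Z$. Condition 2 is preserved, and so is $\rho_{X,\Pi}(J)$.

We check condition 1. If $S\subseteq U$ has a node of $G_R$, then two edges of the old $H$ leave $S$, and whenever $e_Z$ leaves $S$, so does $Q_Z$. If $S\subseteq\bigcup\mathcal Z$, then (6) applies to $S\cap Z$ for a member $Z$ that meets $S$.

Finally, each replacement raises the cost by $2|H_Z|-\frac52|Z|-1\le\lambda(Z)$. $\square$

**Proposition 4.3** *Every instance $I$ has a configuration whose value is at least $\mathrm{opt}(I)$.*

**Proof:** We use induction on $|U|$. If $U=\emptyset$, then $\mathrm{opt}(I)=0$, and the empty configuration will do.

*Case 1: $I$ has a nonempty anchored configuration $(\mathcal Z,R)$.*

Apply Lemma 4.2 with any basis. By induction, $I^*$ has a configuration $(\mathcal Z^*,R^*)$ of value at least $\mathrm{opt}(I^*)$. Let $T^*$ be the set of neighbors of its members, and let $U^*$ be the set of nodes of $I^*$ outside $X^*$. Since $|B|\le\mathrm{null}_\Pi(R)$, we have
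$$\mathrm{opt}(I)\le\mathrm{null}_\Pi(R)+\mathrm{null}_{\Pi\vee R}(R^*)+\sum_{Z\in\mathcal Z}\lambda(Z)+\lambda(U^*-T^*).$$
The first two terms sum to $\mathrm{null}_\Pi(R\cup R^*)$. By (5), the others sum to at most $\lambda(U-T-T^*)$. So the union of the two configurations has the required value.

From now on, by Lemma 4.1(i), we may assume:

> $(*)$ No configuration of $I$ has an anchored member.

Under this assumption we prove $\mathrm{opt}(I)\le\lambda(U)$, so that the empty configuration will do.

*Case 2: for every component $D$ of $G-X$, the set $N(D)$ lies in one class of $\Pi$.*

Fix a component $D$. For a passage $Q$ of $D$, let $I_Q$ be the instance on $G[D\cup N(D)]$ with root $N(D)\cup\mathrm{in}(Q)$, whose partition consists of $N(D)$ and singletons.

By Proposition 2.2(ii), every configuration of $I_Q$ is a configuration of $I$. By $(*)$, its classes in (C2) miss $X$, so they lie in $D$. By Lemma 4.1(ii) and (5), its value in $I_Q$ is at most $\lambda(D)$. Hence $\mathrm{opt}(I_Q)\le\lambda(D)$ by induction.

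Apply Lemma 3.1(c) to $Q$ and an optimal solution of $I_Q$, with root $N(D)$. Suppose that the first alternative holds for every passage $Q$. Then $D$ is flexible, and $\{D\}$ with any passage is an anchored configuration of $I$. This contradicts $(*)$.

So the second alternative holds for some $Q$. It gives a multiset $H_D$ that satisfies condition 1 for the subsets of $D$ and has $2|H_D|-\frac52|D|\le\lambda(D)$. By (5), the solution $(\sum_DH_D,\emptyset)$ of $I$ has cost at most $\lambda(U)$.

*Case 3: some component of $G-X$ has neighbors in two classes of $\Pi$.*

By Proposition 2.3, there is an alternating ear $P$ whose ends $x,y$ are in different classes. Let $X'=X\cup\mathrm{in}(P)$, $\Pi'=\Pi\vee xy$, and $I'=(G,X',\Pi')$. By Lemma 3.1(b),
$$\mathrm{opt}(I)\le\mathrm{opt}(I').\tag{7}$$
The ear $P$ avoids the members of any configuration of $I'$. So, by Proposition 2.2(ii), such a configuration satisfies (C1) for $I$ as well.

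*Claim 1. For every configuration $(\mathcal Z,R)$ of $I'$, the nodes $x$ and $y$ are in different classes of $\Pi\vee R$.*

Otherwise $\Pi\vee R=\Pi'\vee R$, so $(\mathcal Z,R)$ is a configuration of $I$. The class containing $x$ and $y$ contains an edge of $R$, and the member of that edge is anchored. This contradicts $(*)$ and proves the claim.

In particular, the subsets of such an $R$ have the same rank for $\Pi$ as for $\Pi'$.

Let $\mathcal Z$ be the family of an anchored configuration of $I'$ with the maximum number of members; it may be empty. Keeping $\mathcal Z$ fixed, consider all choices of passages for which $(\mathcal Z,R)$ is an anchored configuration of $I'$, and all bases $L$ of $R$. For each choice, put $\mathcal Z_0=\mathcal Z$, and for $i\ge 0$ define
$$L_i=\{e_Z\in L:Z\in\mathcal Z_i\},\qquad \mathcal Z_{i+1}=\{Z\in\mathcal Z_i: N(Z)\text{ lies in one class of }\Pi\vee L_i\}.$$
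Choose $R$ and $L$ so that $(|L_0|,|L_1|,\dots)$ is lexicographically maximum. Let $\mathcal Z_\infty=\bigcap_i\mathcal Z_i$, and let $R_\infty$ be the corresponding subset of $R$. Apply Lemma 4.2 to $I'$, $(\mathcal Z,R)$ and $L$, obtaining $I^*$ and $B$.

*Claim 2. $B\subseteq R_\infty$.*

Suppose that $e_Z\in B$ and $Z\in\mathcal Z_i-\mathcal Z_{i+1}$. Then $Z$ has a passage whose ends are in different classes of $\Pi\vee L_i$. Let $e$ be the edge for this passage, and let $R'=R-e_Z+e$.

By Lemma 4.2(i), property (C1) does not need $e_Z$. Since $e_Z\notin L$, and $N(Z)$ lies in one class of $\Pi'\vee L$, we have $\Pi'\vee R'=\Pi'\vee R$. So $(\mathcal Z,R')$ is an anchored configuration of $I'$.

If $i=0$, then $e$ joins two classes of $\Pi\vee L$ that form a single class of $\Pi'\vee L$. These are the classes of $x$ and $y$, contrary to Claim 1.

So $i\ge1$, and $e$ is spanned by $L_{i-1}$ but not by $L_i$. Hence the circuit of $e$ in $L_{i-1}+e$ contains an edge $e'\in L_{i-1}-L_i$. The set $L-e'+e$ is a basis of $R'$. For $j<i$, the exchange of $e'$ for $e$ preserves both the size and the span of $L_j$. Therefore the new choice has the same families $\mathcal Z_0,\dots,\mathcal Z_i$ and the same sizes $|L_0|,\dots,|L_{i-1}|$, while $|L_i|$ is larger by one. This contradicts the choice of $R$ and $L$, and proves Claim 2.

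The pair $(\mathcal Z_\infty,R_\infty)$ is a configuration of $I$: it satisfies (C1) by Lemma 4.1(i), and (C2) by the definition of $\mathcal Z_\infty$. Every edge of $B$ is spanned by $L\cap R_\infty$, so $|B|\le\mathrm{null}_\Pi(R_\infty)$. By $(*)$ and Lemma 4.1(ii), there is a family $\mathcal S_1$ of disjoint subsets of $T-X$ with
$$|B|\le\sum_{S\in\mathcal S_1}\big(t_U(S)-|S|+1\big).\tag{8}$$

By induction, $I^*$ has a configuration $(\mathcal Z^*,R^*)$ of value at least $\mathrm{opt}(I^*)$. Define $T^*$ and $U^*$ as in Case 1. By Lemma 4.2(iii), $(\mathcal Z\cup\mathcal Z^*,R\cup R^*)$ is a configuration of $I'$, and its anchored members include all of $\mathcal Z$. By Lemma 4.1(i) and the maximality of $\mathcal Z$, they include no set of $\mathcal Z^*$.

Thus the classes of $\Pi'\vee(R\cup R^*)$ that contain the neighbors of sets of $\mathcal Z^*$ miss $X'$. They also miss $T$, because every node of $T$ is in a class that meets $X'$. By Lemma 4.1(ii), they form a family $\mathcal S_2$ of disjoint subsets of $T^*-T-X$ with
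$$\mathrm{null}_{\Pi'\vee R}(R^*)\le\sum_{S\in\mathcal S_2}\big(t_U(S)-|S|+1\big).\tag{9}$$
Now (7), Lemma 4.2(ii), (8) and (9) give
$$\mathrm{opt}(I)\le\sum_{S\in\mathcal S_1\cup\mathcal S_2}\big(t_U(S)-|S|+1\big)+\sum_{Z\in\mathcal Z}\lambda(Z)+\lambda(U^*-T^*).$$
The sets of $\mathcal S_1$, $\mathcal S_2$ and $\mathcal Z$, together with $U^*-T^*$, are disjoint subsets of $U$. By (5), the right side is at most $\lambda(U)$. $\square$

**Proposition 4.4** *If a graph $G$ on $n\geq 3$ nodes has an ear decomposition in which every ear is odd, then $\varepsilon(G)\le\frac34(n-1)+\frac12L_c(G)$.*

**Proof:** Let $r$ be the first node of the decomposition, and let $M$ consist of the 2nd, 4th, … edges of each ear. By Proposition 2.2(ii), every node is reachable from $X=\{r\}$. So we have an instance $I$, and $2\varepsilon(G)\le\frac52(n-1)+\mathrm{opt}(I)$. It suffices to show that every configuration has value at most $L_c(G)-n+1$.

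Since $X$ is a single node, the classes of $\Pi\vee R$ are the components of $(V,R)$. The description in Lemma 4.1(ii) therefore applies to the class of $r$ as well. Take the classes that contain some $N(Z)$, together with a family that attains $\lambda(U-T)$. These sets are disjoint, and the value is a sum of terms $t(S)-|S|+1$ over them. Here $t(S)$ counts certain components of $G-S$, none of which contains $r$.

If $r\notin S$, then $t(S)\le c(G-S)-1$. At most one of the sets contains $r$. Hence the value is at most
$$1+\sum_S\big(c(G-S)-|S|\big).$$
Extend the sets to a partition of $V$ by singletons. Each singleton $\{v\}$ has $c(G-v)\ge1$, so the sum is at most $L_c(G)-n$. $\square$

**Theorem 4.5** *For every simple 2-edge connected graph on at least three nodes,*
$$\varepsilon\le\tfrac34L_\varphi+\tfrac12L_c\le\tfrac54L_c .$$

**Proof:** Take an ear decomposition of $G$ with $\varphi=\varphi(G)$ even ears. Following [3, Proposition 3.2], subdivide one edge of each even ear. The resulting graph $G'$ has $n+\varphi$ nodes, and all its ears are odd.

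Subdividing an edge $uv$ by a new node $s$ raises $L_c$ by at most 2. To see this, take a partition of the new node set, and delete $s$ from it and from the graph, restoring $uv$. The term of the class that contained $s$ drops by at most 1. (If this class was $\{s\}$, then its term was 1.) Any other term drops only if its class contains both $u$ and $v$, and then it drops by 1. Hence $L_c(G')\le L_c(G)+2\varphi$.

Now take a smallest 2-ECSS of $G'$. It contains both edges at each new node, since that node has degree two. Undoing the subdivisions gives a 2-ECSS of $G$ with $\varepsilon(G')-\varphi$ edges. By Proposition 4.4,
$$\varepsilon(G)\le\tfrac34(n+\varphi-1)+\tfrac12\big(L_c(G)+2\varphi\big)-\varphi=\tfrac34L_\varphi(G)+\tfrac12L_c(G).$$
The second inequality follows from Theorem 2.1. $\square$

## 5 Conclusions

### 5.1 The Linear Program and Tough Graphs

Theorems 2.1 and 4.5 combine into the following chain.

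**Theorem 5.1** *For every simple 2-edge connected graph on at least three nodes,*
$$L_\varphi\le L_c\le L_z\le\varepsilon\le\tfrac54L_c\le\tfrac54L_z .$$

Together with the examples of [2], this places the integrality ratio for unit costs between $\frac87$ and $\frac54$. The bound $\frac54$ is smaller than anything obtainable by comparing $\varepsilon$ with a TSP tour. Indeed, the standard unweighted examples for the $\frac43$ conjecture have shortest tours of length $(\frac43-o(1))L_z$; see [15].

A graph is *1-tough* [4] if it is connected and $c(G-S)\le|S|$ for every nonempty node set $S$. Every Hamiltonian graph is 1-tough. The converse fails, and the next result measures by how much it can fail.

**Corollary 5.2** *Every simple 1-tough graph on $n\ge3$ nodes has a 2-ECSS with at most $\frac54n$ edges. If $n$ is odd, then it has one with at most $\lfloor(5n-3)/4\rfloor$ edges.*

**Proof:** The graph is 2-node connected and has $L_c=n$, so Theorem 4.5 gives the first statement. If $n$ is odd, then $L_\varphi\le n-1$, because $L_\varphi$ is even and at most $L_c$. Theorem 4.5 then gives the second statement. $\square$

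**Remark:** The exchange in Claim 2 is the usual one from matroid intersection, ordered by levels as in push–relabel methods [6]. The proof of Proposition 4.3 also chooses a configuration with the maximum number of members, and we do not know how to do this step in polynomial time.

### 5.2 Tight Examples

The first example shows that the constant $\frac54$ in Theorem 4.5 cannot be lowered. For $q\ge2$, let $G_q$ consist of a clique on $v_1,\dots,v_q$, a node $h$, and nodes $a_1,\dots,a_q$, where $a_i$ is adjacent only to $v_i$ and $h$. Thus $n=2q+1$.

Every 2-ECSS of $G_q$ contains the $2q$ edges at the nodes $a_i$, and it contains a clique edge at each $v_i$. Conversely, these $2q$ edges and any edge cover of the clique form a 2-ECSS. So
$$\varepsilon(G_q)=2q+\lceil q/2\rceil=\lfloor(5n-3)/4\rfloor .$$

The graph $G_q$ is 1-tough. If $h\in S$, then $G_q-S$ has at most one component meeting the clique, and every other component is a node $a_i$ with $v_i\in S$. So $c(G_q-S)\le|S|$. If $h\notin S$, then $G_q-S$ has at most two components. If it has two, then $S$ meets each of the $q$ pairs $\{a_i,v_i\}$, so $|S|\geq 2$.

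Hence $L_c=n$ and $L_\varphi=n-1$. The ratio $\varepsilon/L_c$ tends to $\frac54$, and $\varepsilon=\frac34L_\varphi+\frac12L_c$ whenever $q$ is odd. Also, the second bound of Corollary 5.2 is attained for every odd $n\ge5$.

The second example consists of two nodes joined by $q\ge2$ internally disjoint paths of length three. Here $\varepsilon=L_c=3q$ and $L_\varphi=2q+2$. Suppose that an inequality $\varepsilon\le\alpha L_\varphi+\beta L_c$ holds for all 2-edge connected graphs. The two examples force $\alpha+\beta\ge\frac54$ and $2\alpha+3\beta\ge3$. The coefficients in Theorem 4.5 satisfy both with equality.

We leave two questions open. Can a 2-ECSS with at most $\frac54L_z$ edges be found in polynomial time? What is the exact worst-case value of $\varepsilon/L_z$? The graphs $G_q$ show that an upper bound below $\frac54$ needs a lower bound stronger than $L_c$.
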